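\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\proj}{proj}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\bar{x}}
\newcommand{\E}{\mathbb{E}}
\newenvironment{method}[1]
{\par\medskip\noindent\rule{\textwidth}{1pt}\par\noindent\underline{\textbf{#1}}\par\noindent\ignorespaces}
{\par\noindent\rule{\textwidth}{1pt}\par\medskip}

\begin{document}
\title{\bf Acceleration up to the Uniqueness Threshold for Higher-order Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limiting probability distribution of a higher-order Markov chain is commonly modelled by the tensor equation $x=\cP x^{m-1}$. Yu, Zhou and Lv stated that their quadratic extrapolation method has a subsequence converging to the solution under the Li--Ng condition $\delta_m>\frac{m-2}{m-1}$. We show that this method can cycle, and we safeguard it by anchored Newton steps. The resulting non-parametric method converges from every initial vector under a weaker hypothesis. In particular, whenever $\delta_m\ge\frac{m-2}{m-1}$ it reaches error $\epsilon$ in $O(\log(1/\epsilon))$ passes over the tensor, with a constant depending on $m$ alone. Momentum and extrapolation methods need $\Omega(1/\epsilon)$ passes on this class. If the ergodicity coefficient is $\tau<1$, the usual bound $(1-\tau)^{-1}\log(1/\epsilon)$ improves to $\widetilde O((1-\tau)^{-1/2})+O(\log\log(1/\epsilon))$. Explicit tensors show that our general bound is optimal among methods of Newton type, up to a doubly logarithmic factor independent of $\epsilon$.
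\end{abstract}

\section{Introduction}

A higher-order Markov chain describes a sequence of states in which the law of the next state depends on several preceding ones. We fix integers $m\ge3$ and $n\ge2$, and write $\langle n\rangle=\{1,\dots,n\}$ and $d=m-1$.

\begin{definition}
A tensor $\cP=(p_{ij_1\cdots j_d})$ of order $m$ and dimension $n$ is a \emph{transition probability tensor} if each of its columns $p_{\mathbf j}=(p_{i\mathbf j})_{i\in\langle n\rangle}$, $\mathbf j\in\langle n\rangle^d$, is a probability vector.
\end{definition}

The column $p_{\mathbf j}$ is the law of the next state after the history $\mathbf j$. Li and Ng \cite{LN} modelled the limiting distribution of the chain by
\begin{equation}\label{model}
x=\cP x^{m-1}:=\sum_{\mathbf j}p_{\mathbf j}\,x_{j_1}\cdots x_{j_d},\qquad x\ge0,\quad \|x\|_1=1 .
\end{equation}
Throughout, $\|x\|=\frac12\|x\|_1$ is the total variation norm. The coefficients of Li and Ng are
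\[
\delta_m=\min_{S\subset\langle n\rangle}\Big\{\min_{\mathbf j}\sum_{i\notin S}p_{i\mathbf j}+\min_{\mathbf k}\sum_{i\in S}p_{i\mathbf k}\Big\}
=1-\max_{\mathbf j,\mathbf k}\|p_{\mathbf j}-p_{\mathbf k}\|,\qquad \eta_m=d(1-\delta_m).
\]
If $\delta_m>\frac{m-2}{m-1}$, that is, if $\eta_m<1$, then \eqref{model} has a unique solution and the power method converges to it linearly. Fasino and Tudisco \cite{FT} weakened this condition for $m=3$. Let $q_{\mathbf j}$ be the average of $p_{\mathbf j}$ over all permutations of $j_1,\dots,j_d$, and put
\[
\tau_m=d\max\big\{\|q_{j\mathbf k}-q_{l\mathbf k}\|:\ j,l\in\langle n\rangle,\ \mathbf k\in\langle n\rangle^{d-1}\big\}\le\eta_m .
\]
They proved that $\tau_3$ is the exact Lipschitz constant of $x\mapsto\cP x^2$ on the probability vectors, so that the power method converges at rate $\tau_3$ when $\tau_3<1$. They also treated the shifted power method. These results give about $(1-\tau_m)^{-1}\log(1/\epsilon)$ iterations for error $\epsilon$, and give no bound at $\tau_m=1$.

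An important instance of \eqref{model} is the multilinear PageRank problem of Gleich, Lim and Yu \cite{GLY},
\begin{equation}\label{mpr}
x=\theta\hat{\cP}x^{m-1}+(1-\theta)v ,
\end{equation}
where $\hat\cP$ is a transition probability tensor and $v$ is a probability vector. Its stochastic solution is unique for $\theta\le1/d$ \cite{MP,BP}. For $m=3$ and $\theta<1/2$, Newton's method started from the zero vector converges with a bound that is uniform in $\theta$ \cite{GLY}; see \cite{MP,BT} for further results on this iteration. That analysis uses the fact that all columns dominate the vector $(1-\theta)v$. The Li--Ng condition provides no such vector: if $p_{\mathbf j}$ is uniform on $\langle n\rangle\setminus\{j_1\}$, then $\delta_m=1-\frac1{n-1}$, but the entrywise minimum of the columns is zero.

Proposals for accelerating the power method include relaxation \cite{LLV} and extrapolation \cite{CRT}. Yu, Zhou and Lv \cite{YZL} introduced two momentum methods and a non-parametric quadratic extrapolation method, QEHOPM, modelled on \cite{KHMG}. Their main theorem \cite[Theorem 3]{YZL} states that if $\eta_m<1$, then from every initial probability vector a subsequence of the QEHOPM iterates converges to the solution. It states no rate.

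Our purpose is to correct this theorem and to strengthen both its hypothesis and its conclusion. We count work in \emph{passes}. A pass evaluates $\cP x^{m-1}$ and its Jacobian at one point and solves at most one linear system of order $n-1$. For a dense tensor of fixed order it takes $O(n^m)$ operations, as a power step does. Our contributions are the following, where the constants depend on $m$ only.
\begin{itemize}
\item QEHOPM can cycle on a positive tensor with three states and arbitrarily small $\eta_m$, so it has to be modified (Theorem \ref{thm:cycle}).
\item A safeguarded version, AQEHOPM, is still non-parametric, and its whole sequence converges under each of the contraction conditions above and also at $\eta_m=1$ (Theorem \ref{thm:main}). For all tensors with $\eta_m\le1$ it needs $O(\log(1/\epsilon))$ passes. For all tensors with $\tau_m<1$ it needs $\widetilde O((1-\tau_m)^{-1/2})+O(\log\log(1/\epsilon))$ passes, where the tilde hides a doubly logarithmic factor (Corollary \ref{cor}).
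\item In large dimension, momentum and extrapolation alone do not improve the worst-case rate $\eta_m$, and they need $\Omega(1/\epsilon)$ passes as $\eta_m\to1$ (Theorem \ref{thm:power}).
\item The bound of Theorem \ref{thm:main} is optimal among methods of Newton type, up to that doubly logarithmic factor (Theorem \ref{thm:newton}).
\end{itemize}

The safeguard is assembled from known devices. Anchoring is due to Halpern \cite{H}, and the weights we use to Sabach and Shtern \cite{SS}. Restarts under a growth condition appear in \cite{PR}, and regularization by the square root of the residual in \cite{M}. The closest algorithm is that of Chen et al.\ \cite{Chen}, who apply Halpern's iteration to resolvents computed by a second-order method. They reach residual $\epsilon$ in $\widetilde O(\epsilon^{-1/2})$ steps for Euclidean monotone problems, with the same kind of doubly logarithmic overhead. Under our hypotheses $x-\cP x^{m-1}$ need not be monotone in the Euclidean sense, so we work in $\ell_1$. There our uniform rates come from a quadratic improvement of the contraction inequality (Lemma \ref{lem:coupling}). The geometry matters: the exponent $1/2$ can be improved in the Euclidean setting \cite{JY}, whereas here it cannot.

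Two other recent developments concern general contractions. Jang and Ryu \cite{JR} showed that derivatives do not improve the worst-case rate over all smooth contractions. Our maps are special in that their second derivatives are bounded in terms of $m$ on a domain of diameter one. Polynomial-time algorithms for $\ell_1$-contractions of the cube were given in \cite{L1}. Our concern is a number of passes that does not depend on the dimension at all.

Section 2 recalls the existing methods and Section 3 describes the new one. Section 4 contains the convergence theorems, Section 5 the worst-case examples, and Section 6 the conclusion.

We close this section with notation and our hypothesis. Let $\Delta$ be the set of probability vectors, $Z$ the space of vectors whose entries sum to zero, and $e_i$ the $i$th unit vector. Note that $\Delta$ has diameter $1$, and that $\|h\|=\sum_i(h_i)_+$ for $h\in Z$. Put
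\[
F(x)=\cP x^{m-1},\qquad G(x)=x-F(x),\qquad \proj(x)=\frac{x_+}{\|x_+\|_1},\qquad L=d(d-1).
\]
Arithmetic is exact, and logarithms without a subscript are natural.

\begin{definition}\label{def:C}
Let $0\le\gamma\le\kappa\le1$ and $\kappa>0$. The tensor $\cP$ satisfies \emph{condition $C(\gamma,\kappa)$} if for some $\sigma\in(0,1]$ the shifted map $F_\sigma=(1-\sigma)I+\sigma F$ obeys
\[
\|F_\sigma(x)-F_\sigma(y)\|\le\|x-y\|-\sigma\,\psi(\|x-y\|)\quad(x,y\in\Delta),\qquad \psi(t)=\max\{\gamma t,\kappa t^2\}.
\]
\end{definition}

If some $F_\sigma$ is a contraction with constant $q<1$, the condition holds with $\gamma=\kappa=\min\{1,(1-q)/\sigma\}$. The value $\gamma=0$ is allowed, and Lemma \ref{lem:coupling} shows that $\eta_m\le1$ implies $C(0,\frac12)$.

\section{The existing methods}

The higher-order power method (HOPM) of \cite{LN} is $x_k=F(x_{k-1})$. The relaxation method of \cite{LLV} and the momentum methods HOPMM-I and HOPMM-II of \cite{YZL} replace some of the iterates by the image under $\proj$ of a fixed affine combination of recent ones. QEHOPM chooses the combination by least squares, at every fourth step.

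\begin{method}{QEHOPM \cite{YZL}}
Given $x_0\in\Delta$, for $k=1,2,\dots$:\\
1. Set $x_k=F(x_{k-1})$.\\
2. If $4$ divides $k$, set $y_j=x_j-x_{k-3}$ and $(\gamma_1,\gamma_2)^T=-(y_{k-2}\ \ y_{k-1})^+y_k$. Then set $\beta_0=\gamma_1+\gamma_2+1$ and $\beta_1=\gamma_2+1$, and replace $x_k$ by $\proj(\hat x_k)$, where
\[
\hat x_k=\frac{\beta_0x_{k-2}+\beta_1x_{k-1}+x_k}{\beta_0+\beta_1+1}.
\]
\end{method}

Here the superscript $+$ denotes the pseudoinverse. Thus $(\beta_0,\beta_1)$ minimizes the Euclidean norm of
\begin{equation}\label{ls}
\beta_0(x_{k-2}-x_{k-3})+\beta_1(x_{k-1}-x_{k-2})+(x_k-x_{k-1}).
\end{equation}

\begin{remark}
The proof of \cite[Theorem 3]{YZL} estimates the error of $\hat x_k$ as though the three weights were nonnegative. In fact they can be large and of either sign. When $\tau_m<1$, each power step multiplies the residual $\|G(x)\|$ by at most $\tau_m$, so convergence is restored by rejecting every extrapolation that is undefined or increases the residual. By Theorem \ref{thm:power}, this simple repair gives no acceleration in the worst case.
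\end{remark}

\section{Acceleration by anchoring}

\subsection{Projected Newton steps}

For $\lambda>0$ and $x\in\Delta$, the \emph{resolvent} $R_\lambda x$ is the vector $z\in\Delta$ with
\begin{equation}\label{res}
G(z)=\lambda(x-z),\qquad\text{equivalently}\qquad z=\frac{F(z)+\lambda x}{1+\lambda}.
\end{equation}
This is a problem of the form \eqref{mpr} with $v=x$; the inner-outer iteration of \cite{GLY} uses similar subproblems. We approximate $R_\lambda x$ by the projected Newton map $N_{\lambda,x}(y)=\proj(y+h)$, where $h$ solves
\begin{equation}\label{newton}
(\lambda I+G'(y))h=\lambda(x-y)-G(y),\qquad h\in Z .
\end{equation}
Lemmas \ref{lem:res} and \ref{lem:newton} show that both maps are well defined under condition $C(\gamma,\kappa)$.

A small $\lambda$ makes the resolvent step long, but Newton's method is guaranteed to work only if the step is shorter than $\lambda/L$. The following routine shortens the step until $\lambda$ can be halved. Its momentum term points to a fixed anchor $u$.

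\begin{method}{Anchored Cycle $(u,s)$}
Set $\lambda=4Ls$ and $x_0=u$. In round $k=0,1,\dots$:\\
1. Starting from $x_k$, apply $N_{\lambda,x_k}$ a total of $\nu_k=\lceil\log_2\log_2(128(k+1)(k+2))\rceil$ times, and call the result $z_k$.\\
2. If $\|x_k-z_k\|\le s/5$, return $z_k$.\\
3. Set $x_{k+1}=z_k+\frac{2}{k+3}(u-z_k)$.
\end{method}

\subsection{Anchored quadratic extrapolation method}

Let $\rho(x)=\sqrt{\|G(x)\|/(4L)}$.

\begin{method}{AQEHOPM}
Given $u_0\in\Delta$, set $s_0=\rho(u_0)$. In stage $j=0,1,\dots$, as long as $s_j>0$:\\
1. Let $z$ be the output of Anchored Cycle $(u_j,s_j)$.\\
2. Run four steps of QEHOPM from $z$, and call the result $y$.\\
3. If $y$ is defined and $\rho(y)\le\min\{s_j/2,\rho(z)\}$, set $u_{j+1}=y$. Otherwise set $u_{j+1}=z$.\\
4. Set $s_{j+1}=\min\{s_j/2,\rho(u_{j+1})\}$.
\end{method}

If $s_j=0$, then $u_j$ solves \eqref{model}, and we regard the sequence as constant from then on.

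\begin{remark}
The method uses none of $\delta_m,\tau_m,\gamma,\kappa,\sigma$, nor a target accuracy. Its guarantees come from step 1. Steps 2 and 3 let it profit from a successful extrapolation, and any other candidate $y\in\Delta$ could be tested in the same way. For very sparse tensors, solving \eqref{newton} may cost much more than a power step.
\end{remark}

\section{Convergence analysis}

We first prove four lemmas. Part (a) of the first is the known contraction estimate \cite{LLV,FT}, written for every order. Part (b) supplies the quadratic term.

\begin{lemma}\label{lem:coupling}
Let $x,y\in\Delta$ and $t=\|x-y\|$.
\begin{enumerate}
\item[(a)] $\|F(x)-F(y)\|\le\tau_mt$, and $\tau_m\le\eta_m\le d$.
\item[(b)] If $\tau_m\le1$ and $\eta_m<2$, then
\[
\|F(x)-F(y)\|\le t-\kappa_mt^2,\qquad\kappa_m=\min\{1/2,\,1-\eta_m/2\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $d$ independent pairs $(X_i,Y_i)$ such that $X_i$ has law $x$, $Y_i$ has law $y$, and $X_i\ne Y_i$ with probability $t$. Then $F(x)=\E q_X$ and $F(y)=\E q_Y$, and the number $W$ of indices with $X_i\ne Y_i$ is binomial with parameters $d$ and $t$. Any two vectors $q_{\mathbf j}$ are within $\eta_m/d\le1$ of each other, since they are averages of columns of $\cP$. Changing one index at a time also gives $\|q_X-q_Y\|\le\tau_mW/d$. Hence
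\[
\|F(x)-F(y)\|\le\tfrac1d\,\E\min\{\tau_mW,\eta_m\},
\]
and (a) follows.

If $\tau_m\le1$, the right side is at most $t-\frac1d\E(W-\eta_m)_+$. We have $(W-\eta_m)_+\ge2\kappa_m(W-1)_+$. This is clear if $\eta_m\le1$ or $W\le1$, and otherwise the difference of the two sides is $(\eta_m-1)(W-2)\ge0$. Finally, since $d\ge2$,
\[
\frac{\E(W-1)_+}{d}=t-\frac{1-(1-t)^d}{d}=\int_0^t\big(1-(1-r)^{d-1}\big)\,dr\ge\frac{t^2}2 .\qedhere
\]
\end{proof}

In the other three lemmas we assume condition $C(\gamma,\kappa)$. Since $G=(I-F_\sigma)/\sigma$, the triangle inequality gives
\begin{equation}\label{acc}
\|G(x)-G(y)+\lambda(x-y)\|\ge\lambda\|x-y\|+\psi(\|x-y\|)\qquad(x,y\in\Delta,\ \lambda\ge0).
\end{equation}
The next lemma collects standard consequences of such an inequality.

\begin{lemma}\label{lem:res}
Equation \eqref{model} has a unique solution $\bx$, and \eqref{res} has a unique solution in $\Delta$. For $x,y\in\Delta$ and $\lambda>0$:
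\begin{enumerate}
\item[(a)] $\psi(\|x-\bx\|)\le\|G(x)\|\le m\|x-\bx\|$;
\item[(b)] $\|R_\lambda x-R_\lambda y\|\le\|x-y\|$ and $R_\lambda\bx=\bx$;
\item[(c)] $\|x-R_\lambda x\|\le\|G(x)\|/\lambda$;
\item[(d)] $\|x-R_{\lambda/2}x\|\le2\|x-R_\lambda x\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Brouwer's theorem gives existence. Inequality \eqref{acc} gives uniqueness, part (b) and the first half of (a). The second half of (a) follows from Lemma \ref{lem:coupling}(a). For $z=R_\lambda x$ and $z'=R_{\lambda/2}x$ we have
\[
G(x)-G(z)+\lambda(x-z)=G(x),\qquad G(z)-G(z')+\tfrac\lambda2(z-z')=\tfrac\lambda2(x-z).
\]
By \eqref{acc}, the first identity gives (c). The second gives $\|z-z'\|\le\|x-z\|$, and hence (d).
\end{proof}

\begin{lemma}\label{lem:newton}
For $x,y\in\Delta$ and $\lambda>0$, the system \eqref{newton} has a unique solution, and
\[
\|N_{\lambda,x}(y)-R_\lambda x\|\le\frac{L}{\lambda+\gamma}\,\|y-R_\lambda x\|^2 .
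\]
\end{lemma}

\begin{proof}
The map $F$ preserves the hyperplane $\sum_ix_i=1$, so $G'(y)Z\subseteq Z$. Differentiating \eqref{acc} at a positive vector $y$ gives
\begin{equation}\label{inv}
\|(\lambda I+G'(y))h\|\ge(\lambda+\gamma)\|h\|\qquad(h\in Z).
\end{equation}
By continuity this holds for all $y\in\Delta$. Thus \eqref{newton} is uniquely solvable. With $z=R_\lambda x$, its solution satisfies
\[
(\lambda I+G'(y))(y+h-z)=G(z)-G(y)-G'(y)(z-y).
\]
The columns of $\cP$ are probability vectors, so $\|F''(w)[g,g]\|_1\le L\|g\|_1^2$ for all $w\in\Delta$ and all $g$. By Taylor's formula, the right side above has total variation norm at most $L\|z-y\|^2$. Hence \eqref{inv} gives the claimed bound for $\hat y=y+h$.

It remains to check that the projection does no harm (cf.\ \cite{LLV}). The entries of $\hat y$ sum to one, so $\proj(\hat y)\le\hat y_+$. Since $z\ge0$,
\[
\|\proj(\hat y)-z\|=\sum_i(\proj(\hat y)_i-z_i)_+\le\sum_i(\hat y_i-z_i)_+=\|\hat y-z\|.\qedhere
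\]
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $u\in\Delta$, $s>0$, $R=R_{4Ls}$ and $t=\|u-\bx\|$, and suppose that $\|u-Ru\|\le s$. Then Anchored Cycle $(u,s)$ stops after at most $\max\{1,64t/s\}$ rounds, and all its iterates lie within $t+3s$ of $\bx$. Its output $z$ satisfies $\|z-Rz\|\le s/4$. If $\gamma>0$, then also $\|z-\bx\|\le80Lst/\gamma$.
\end{lemma}

\begin{proof}
\emph{The exact iteration.} Let $w_0=u$ and $w_{k+1}=u+\frac{k+1}{k+3}(Rw_k-u)$. Put $M_k=\|Rw_k-u\|$ and $D_k=\|w_{k+1}-w_k\|$. Omitting terms with index $-1$, we have
\[
w_{k+1}-w_k=\frac{k}{k+2}(Rw_k-Rw_{k-1})+\frac{2}{(k+2)(k+3)}(Rw_k-u).
\]
Also $w_{k+1}-Rw_k=\frac2{k+3}(u-Rw_k)$. Since $R$ is nonexpansive,
\begin{equation}\label{rec}
D_k\le\frac{k}{k+2}D_{k-1}+\frac{2M_k}{(k+2)(k+3)},\qquad \|w_k-Rw_k\|\le D_k+\frac{2M_k}{k+3}.
\end{equation}
We bound $M_k$ in two ways. First, $M_k\le\|w_k-u\|+s=\frac k{k+2}M_{k-1}+s$. By induction $M_k\le(k+3)s/3$, and then $D_k\le s/3$. Second, all $w_k$ and $Rw_k$ lie within $t$ of $\bx$, so $M_k\le2t$. Induction now gives $D_k\le4t/(k+3)$, because $k(k+3)\le(k+1)(k+2)$. Inserting both pairs of bounds in \eqref{rec} yields
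\begin{equation}\label{exact}
\|w_k-Rw_k\|\le\min\Big\{s,\frac{8t}{k+3}\Big\}.
\end{equation}

\emph{The computed iteration.} Let $\varepsilon_k=s/(32(k+1)(k+2))$ and $E_k=\sum_{i<k}\varepsilon_i\le s/32$. We show by induction that
\[
\|x_k-w_k\|\le E_k,\qquad \|z_k-Rx_k\|\le\varepsilon_k .
\]
The first inequality holds for $k=0$. If it holds for $k$, then $\|x_k-Rx_k\|\le s+2E_k\le2s$ by \eqref{exact}. By Lemma \ref{lem:newton}, a Newton step turns a distance $a$ from $Rx_k$ into a distance at most $a^2/(4s)$. These distances are therefore nonincreasing, and after $i$ steps the distance is at most $4s\cdot2^{-2^i}$. The choice of $\nu_k$ gives the second inequality. Then $\|x_{k+1}-w_{k+1}\|\le\|z_k-Rw_k\|\le E_{k+1}$, which completes the induction.

In particular, $x_k$ and $Rx_k$ lie within $t+s/32$ of $\bx$, and the Newton iterates lie within $t+3s$ of $\bx$. Moreover,
\[
\|x_k-z_k\|\le\frac{8t}{k+3}+2E_k+\varepsilon_k\le\frac{8t}{k+3}+\frac s{16}.
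\]
This is less than $s/5$ once $k+3\ge64t/s$, which proves the bound on the number of rounds.

\emph{The output.} Let $k$ be the last round, so that $z=z_k$, and put $r=\|x_k-Rx_k\|$. Both $r$ and $\|z-Rz\|$ are at most $\|x_k-z_k\|+\varepsilon_k\le s/5+s/64<s/4$. Let $\gamma>0$. Lemma \ref{lem:newton}, applied to the last Newton step, gives $\|z-Rx_k\|\le Lr^2/\gamma$. Lemma \ref{lem:res}(a) and \eqref{res} give $\|Rx_k-\bx\|\le4Lsr/\gamma$. Hence $\|z-\bx\|\le5Lsr/\gamma$. If $t\le s/64$, then $k=0$ and $r\le2t$. Otherwise $r<s/4<16t$. In both cases the last claim follows.
\end{proof}

\subsection{Convergence analysis for QEHOPM}

\begin{theorem}\label{thm:cycle}
For every $m\ge3$ and $\eta>0$ there is a positive transition probability tensor of order $m$ and dimension $3$, with $\eta_m<\eta$, on which QEHOPM started at $e_1$ is well defined and periodic, and no subsequence of its iterates converges to a solution of \eqref{model}.
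\end{theorem}

\begin{proof}
Fix $0<r\le1/100$ with $22dr<\min\{\eta,1\}$. Define $A,B,c>0$ by
\[
A+B=\tfrac34,\qquad(2+r^5)B=r(1-r)^3A,\qquad c=r(1+r)A .
\]
Then $5/8<A<3/4$ and $c\le r$. Put
\[
\bx=(\tfrac14,\tfrac58,\tfrac18)^T,\quad v=(0,-\tfrac14,\tfrac14)^T,\quad w=(1,-\tfrac12,-\tfrac12)^T,\quad
\xi=(1,-1,3),\quad\chi=(\tfrac34,-\tfrac14,-\tfrac14),
\]
and let $\cP$ have the columns
\[
p_{\mathbf j}=\bx+r\xi_{j_1}v+(c\,\xi_{j_1}\xi_{j_2}-r\chi_{j_1})w .
\]
We have $p_{\mathbf j}-\bx\in Z$ and $\|p_{\mathbf j}-\bx\|\le11r<1/8$. So $\cP$ is a positive transition probability tensor with $\eta_m\le22dr$.

Each $x\in\Delta$ can be written as $\bx+av+bw$, and then $\xi x=a$ and $\chi x=b$. In these coordinates $F$ is the map $(a,b)\mapsto(ra,\,ca^2-rb)$, and $\bx$ is its only fixed point. The vector $e_1$ has coordinates $(1,\frac34)$. Before the first extrapolation, the iterates $x_0,\dots,x_4$ therefore have coordinates
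\[
a_k=r^k,\qquad b_k=Ar^{2k}+B(-r)^k .
\]
Let $g_k=b_{k+1}-rb_k=-r(1-r)A\,r^{2k}-2rB(-r)^k$. Direct calculation gives
\begin{align*}
g_2-g_1&=r^2(1+r)\big[r(1-r)^2A-2B\big]>0,\\
g_1-2g_2+g_3&=-r^2(1+r)^2\big[r(1-r)^3A-2B\big]=-r^7(1+r)^2B,\\
g_1g_3-g_2^2&=-2r^7(1-r)(1+r)^2AB .
\end{align*}
The vector $(x_3-x_2)-r(x_2-x_1)$ equals $(g_2-g_1)w\ne0$, while $x_2-x_1$ has a nonzero $v$-component. So $x_2-x_1$ and $x_3-x_2$ form a basis of $Z$, and the least squares solution makes \eqref{ls} vanish for $k=4$. The $v$-component of this equation says that $X^2+\beta_1X+\beta_0=(X-r)(X-\zeta)$ for some $\zeta$. The $w$-component then reads $g_3-g_2=\zeta(g_2-g_1)$. The second identity above shows that $\zeta\ne1$, so $\hat x_4$ is defined. Its coordinates are $\hat a=0$ and
\[
\hat b=\frac{g_3-\zeta g_2}{(1-r)(1-\zeta)}=\frac{g_1g_3-g_2^2}{(1-r)(g_1-2g_2+g_3)}=2A .
\]
Thus $\hat x_4=(\frac14+2A,\ \frac58-A,\ \frac18-A)^T$. Its last two entries are negative, so $\proj(\hat x_4)=e_1=x_0$. The iteration is periodic, and no iterate equals $\bx$ because $a_k\ne0$.
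\end{proof}

\subsection{Convergence analysis for AQEHOPM}

For $0<\epsilon\le1/4$, put
\begin{equation}\label{KL}
K=\sqrt{L/\kappa},\qquad\Lambda=\log\frac{\kappa+\gamma}{\kappa\epsilon+\gamma}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\cP$ be a transition probability tensor of order $m$ and dimension $n$ satisfying condition $C(\gamma,\kappa)$, and let $\bx$ be the unique solution of \eqref{model}. For every $u_0\in\Delta$, AQEHOPM is well defined and has the following properties.
\begin{enumerate}
\item[(a)] $\|u_j-\bx\|\le\frac32\kappa^{-1/2}\,2^{-j}$ for all $j$. The iterates inside the anchored cycles also converge to $\bx$.
\item[(b)] If $\gamma>0$, then $\|u_{j+1}-\bx\|\le80mL\gamma^{-2}\|u_j-\bx\|^{3/2}$ for all $j$.
\item[(c)] For $0<\epsilon\le1/4$, an iterate with $\|u_j-\bx\|\le\epsilon$ is obtained within
\[
C\big(K\Lambda\log\log(8K)+\log\log(4/\epsilon)\big)
\]
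passes, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show by induction that, whenever $s_j>0$,
\begin{equation}\label{invariant}
\|u_j-R_{4Ls_j}u_j\|\le s_j .
\end{equation}
By Lemma \ref{lem:cycle}, this implies that every stage terminates. If $s_j=\rho(u_j)$, as is the case for $j=0$, then \eqref{invariant} is Lemma \ref{lem:res}(c). Otherwise $s_j=s_{j-1}/2<\rho(u_j)$. The extrapolation was then rejected, so $u_j$ is the output of the previous cycle. Lemma \ref{lem:cycle} and Lemma \ref{lem:res}(d) bound the left side of \eqref{invariant} by $2\cdot s_{j-1}/4=s_j$.

Write $t_j=\|u_j-\bx\|$. By \eqref{res} and \eqref{invariant}, $\|G(R_{4Ls_j}u_j)\|\le4Ls_j^2$. Lemma \ref{lem:res}(a) now gives
\begin{equation}\label{tj}
t_j\le s_j+\min\{2Ks_j,\ 4Ls_j^2/\gamma\}\le3Ks_j ,
\end{equation}
where a quotient by $\gamma=0$ is read as $+\infty$.

(a) Since $\|G(u_0)\|\le1$, we have $s_j\le2^{-j}/(2\sqrt L)$, and the bound follows from \eqref{tj}. The iterates of the $j$th cycle lie within $t_j+3s_j$ of $\bx$.

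(b) Let $z$ be the output of the $j$th cycle. Step 3 ensures that $\|G(u_{j+1})\|\le\|G(z)\|$. By Lemmas \ref{lem:res}(a) and \ref{lem:cycle},
\[
\gamma t_{j+1}\le m\|z-\bx\|\le80mLs_jt_j/\gamma .
\]
Also $s_j\le\rho(u_j)\le\sqrt{mt_j/(4L)}\le\sqrt{t_j}$, which proves (b).

(c) All implied constants in this part are absolute. Let $J$ be the first index with $t_J\le\epsilon$. Put $\mu=\max\{\epsilon,\gamma/\kappa\}\le1$ and
\[
c_j=\min\{1/s_j,\ 2K,\ 4Ls_j/\gamma\}\qquad(j<J).
\]
By \eqref{tj} and $t_j\le1$, we have $t_j/s_j\le1+c_j$. So stage $j$ has at most $64(1+c_j)$ rounds. If $c_j\le1$, the stage costs $O(1)$ passes. Otherwise it has at most $128c_j\le256K$ rounds, each with $\nu_k=O(\log\log(8K))$. The total number of passes is therefore
\begin{equation}\label{total}
O\Big(J+\log\log(8K)\sum_{j<J}c_j\Big).
\end{equation}

To bound the sum, recall that $s_{j+1}\le s_j/2$, and note that $s_j>\epsilon/(3K)$ for $j<J$ by \eqref{tj}. The indices with $s_j\ge1/K$ contribute at most $2K$, since $c_j\le1/s_j$. Those with $s_j\le\gamma/(\kappa K)$ contribute at most $8K$, since $c_j\le4Ls_j/\gamma$. All other indices satisfy $\mu/(3K)<s_j<1/K$. There are at most $1+\log_2(3/\mu)$ of them, and each contributes at most $2K$. Hence $\sum_{j<J}c_j=O(K\log(2/\mu))$.

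Next we bound $J$. If $\mu=\epsilon$, then (a) gives $J=O(\log(K/\epsilon))=O(K\log(2/\mu))$. Suppose that $\mu=\gamma/\kappa>\epsilon$, and let $H=80mL/\gamma^2$. By (a) and $\kappa\ge\gamma$, we have $H^2t_{j_0}\le1/2$ for some
\[
j_0=O(\log(L/\gamma))=O(\log(K^2/\mu))=O(K\log(2/\mu)).
\]
By (b), $H^2t_{j+1}\le(H^2t_j)^{3/2}$, so $t_{j_0+i}\le2^{-(3/2)^i}$. Thus $J\le j_0+O(\log\log(4/\epsilon))$.

Finally, $e^\Lambda\ge\max\{8/5,\,1/(2\mu)\}$, because $\epsilon\le1/4$ and $\gamma\le\kappa$. This gives $\log(2/\mu)\le4\Lambda$, and (c) follows from \eqref{total}.
\end{proof}

\begin{corollary}\label{cor}
Let $0<\epsilon\le1/4$. From every initial probability vector, AQEHOPM converges to the unique solution of \eqref{model} and reaches error $\epsilon$ within the following numbers of passes. The implied constants depend on $m$ only.
\begin{enumerate}
\item[(a)] If $\delta_m\ge\frac{m-2}{m-1}$:
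\[
O\Big(\log\frac{2}{\epsilon+1-\eta_m}+\log\log\frac4\epsilon\Big),\quad\text{and in particular}\quad O\Big(\log\frac1\epsilon\Big).
\]
\item[(b)] If $\tau_m<1$:
\[
O\Big(\frac1{\sqrt{1-\tau_m}}\log\log\frac8{1-\tau_m}+\log\log\frac4\epsilon\Big).
\]
\item[(c)] If $\tau_m\le1$ and $\delta_m>\frac{m-3}{m-1}$:
\[
O\Big(\frac1{\sqrt{\kappa_m}}\,\log\log\frac8{\kappa_m}\cdot\log\frac1\epsilon\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma \ref{lem:coupling}, condition $C(\gamma,\kappa)$ holds with $\sigma=1$ and the following values: $\gamma=1-\eta_m$ and $\kappa=\max\{\gamma,1/2\}$ in (a); $\gamma=\kappa=1-\tau_m$ in (b); $\gamma=0$ and $\kappa=\kappa_m$ in (c). Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
In case (a), the total work is $O(n^m\log(1/\epsilon))$. For the third-order problem \eqref{mpr} we have $\kappa_3\ge\min\{1/2,1-\theta\}$. So for each fixed $\theta<1$, case (c) gives $O(\log(1/\epsilon))$ passes uniformly over all instances with $\tau_3\le1$.
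\end{remark}

\begin{remark}
The threshold in (a) cannot be lowered, as the usual branching process example shows. Let $n=2$ and $1<\eta\le d$. Take $p_{1\cdots1}=e_1$, and let all other columns be $(1-\eta/d)e_1+(\eta/d)e_2$. Then $\eta_m=\eta$, and $F$ acts on the second entry by $t\mapsto\frac\eta d(1-(1-t)^d)$. This map fixes $0$ and has slope $\eta>1$ there, so it has another fixed point in $(0,1]$.
\end{remark}

\section{Worst-case examples}

We now compare the methods on two families of tensors. As in the lower bounds of \cite{N,CDHS}, a class of methods is described by the coordinates that it can reach. Let $x_0,x_1,\ldots\in\Delta$ be the successive points at which a method evaluates the tensor. An output produced after $k$ passes is counted as $x_k$.

\begin{definition}
Let $S_k$ be the union of the supports of $x_j$ and $F(x_j)$ for $j\le k$. Let $I_k$ be the smallest set $I\supseteq S_k$ such that the space of vectors in $Z$ supported on $I$ is invariant under $F'(x_0),\dots,F'(x_k)$. The sequence is \emph{of power type} if each $x_{k+1}$ is supported on $S_k$, and \emph{of Newton type} if each $x_{k+1}$ is supported on $I_k$.
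\end{definition}

Linear combinations and $\proj$ do not enlarge the union of the supports. So all methods of Section 2 are of power type, whatever their parameters, and so is projected Anderson mixing of any depth. Newton type also permits solving any nonsingular system on $Z$ whose matrix is a linear combination of $I$ and the known Jacobians, and whose right side is supported on $I_k$. It therefore includes projected Newton methods with any damping or regularization by multiples of $I$, and in particular AQEHOPM. The lower bounds below concern these two classes, not arbitrary algorithms.

\subsection{Results for methods of power type}

\begin{theorem}\label{thm:power}
For $m,n\ge3$ and $0<\eta\le1$ there is a transition probability tensor of order $m$ and dimension $n$, with $\eta_m=\eta$, such that every sequence of power type with $x_0=e_1$ satisfies
\[
\|x_k-\bx\|\ge\frac{\eta^{k+1}}{1+(m-1)(k+1)}\qquad(0\le k\le n-2).
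\]
\end{theorem}

\begin{proof}
Let $h(\mathbf j)=\min\{n,1+\max_ij_i\}$ and $p_{\mathbf j}=\frac\eta d\,e_{h(\mathbf j)}+(1-\frac\eta d)e_1$. Then $\eta_m=\eta$. Put $T_i=\sum_{l>i}\bx_l$, so that $T_0=1$. By induction $x_k$ is supported on $\langle k+1\rangle$, and hence $\|x_k-\bx\|\ge T_{k+1}$. For $1\le i\le n-1$, summing \eqref{model} over the entries beyond $i$ gives
\[
T_i=\frac\eta d\big(1-(1-T_{i-1})^d\big)\ge\frac{\eta T_{i-1}}{1+dT_{i-1}},
\]
where we used $(1-T)^d\le1/(1+dT)$. Thus $\eta^i/T_i\le\eta^{i-1}/T_{i-1}+d$, and so $T_i\ge\eta^i/(1+di)$.
\end{proof}

Letting $\eta\to1$ with $n$ large, we see that methods of power type need $\Omega(1/\epsilon)$ passes in the worst case, even under the strict Li--Ng condition. By Corollary \ref{cor}(a), AQEHOPM needs $O(\log(1/\epsilon))$.

\subsection{Results for methods of Newton type}

The next tensor is built from the rule that defines the Strahler number of a binary tree. The link between this number and Newton's method for monotone polynomial systems is described in \cite{ELS}.

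\begin{theorem}\label{thm:newton}
Let $m,n\ge3$, $0\le\gamma\le\kappa\le1/2$ and $\kappa>0$. There is a transition probability tensor of order $m$ and dimension $n$ that satisfies $C(\gamma,\kappa)$ and has the following property. If a sequence of Newton type with $x_0=e_1$ has $\|x_k-\bx\|\le\epsilon$, where $0<\epsilon\le1/4$ and $k\le n-2$, then, with $\Lambda$ as in \eqref{KL},
\[
k+1\ge\max\Big\{\frac{\Lambda}{\sqrt{2\kappa}},\ \log_2\log_9\frac9\epsilon\Big\}.
\]
For $m=3$ this tensor has $\tau_3\le1-\gamma$ and $\eta_3\le2(1-\gamma)(1-\kappa)$.
\end{theorem}

\begin{proof}
Condition $C(\gamma,\kappa)$ and the notion of Newton type depend only on the restriction of $F$ to $\Delta$. This restriction is unchanged if we add indices on which the columns do not depend. So it suffices to treat $m=3$.

Let $h(j,l)=\max\{j,l\}$ for $j\ne l$, and $h(j,j)=\min\{j+1,n\}$. Define
\[
p_{jl}=p_{lj}=(1-\gamma)\Big[\tfrac12e_{h(j,l)}+(\tfrac12-\kappa)e_{\min\{j,l\}}+\kappa e_1\Big]+\gamma e_1 .
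\]
For fixed $j$, all the columns $p_{jl}$ dominate the vector $(1-\gamma)[(\frac12-\kappa)e_j+\kappa e_1]+\gamma e_1$, whose entries sum to $(1+\gamma)/2$. Hence $\tau_3\le1-\gamma$. All columns dominate $((1-\gamma)\kappa+\gamma)e_1$, so $\eta_3\le2(1-\gamma)(1-\kappa)$ and $\kappa_3\ge\kappa$. Lemma \ref{lem:coupling} gives $C(\gamma,\kappa)$.

If $j\le i$ and $l\le i+1\le n$, then $p_{jl}$ is supported on $\langle i+1\rangle$. Consequently, if $x$ is supported on $\langle i\rangle$, then $F(x)$ is supported on $\langle i+1\rangle$, and $F'(x)$ preserves the vectors supported there. By induction $x_k$ is supported on $\langle k+1\rangle$. With $T_i=\sum_{l>i}\bx_l$, it follows that $T_{k+1}\le\|x_k-\bx\|\le\epsilon$.

Let $1\le i\le n-1$, and draw $j,l$ independently from $\bx$. We have $h(j,l)>i$ exactly when $\max\{j,l\}>i$ or $j=l=i$. This has probability $2T_i-T_i^2+\bx_i^2$. The event $\min\{j,l\}>i$ has probability $T_i^2$. Therefore \eqref{model} gives $T_i=(1-\gamma)(T_i-\kappa T_i^2+\bx_i^2/2)$, that is,
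\begin{equation}\label{tail}
(T_{i-1}-T_i)^2=\bx_i^2=2\kappa T_i^2+\frac{2\gamma}{1-\gamma}T_i\le2\kappa T_i^2+4\gamma T_i .
\end{equation}

Put $a=\gamma/\kappa$. The right side of \eqref{tail} is at most $2\kappa(T_i+a)^2$, so $T_{i-1}+a\le(1+\sqrt{2\kappa})(T_i+a)$. Since $T_0=1$,
\[
e^{(k+1)\sqrt{2\kappa}}\ge\frac{1+a}{\epsilon+a}=e^\Lambda .
\]
The right side of \eqref{tail} is also at most $3T_i$, so $T_{i-1}\le3\sqrt{T_i}$. Thus $T_i/9\ge(T_{i-1}/9)^2$, and $\epsilon/9\ge9^{-2^{k+1}}$. These are the two claimed bounds.
\end{proof}

For fixed $m$, $\kappa\le1/2$ and large $n$, Theorems \ref{thm:main}(c) and \ref{thm:newton} differ by a factor $O(\log\log(8/\kappa))$. The choice $\kappa=\gamma$ shows that the exponent $1/2$ in Corollary \ref{cor}(b) is best possible for methods of Newton type, already for $m=3$. The choice $\kappa=1/2$ gives $\eta_3\le1-\gamma$, and shows that Corollary \ref{cor}(a) is optimal for these methods up to a constant when $m=3$ and $1/2\le\eta_3\le1$.

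\section{Conclusion}

Quadratic extrapolation without a safeguard can cycle however small $\eta_m$ is. With anchored Newton steps as a safeguard, it remains non-parametric and converges from every initial vector under condition $C(\gamma,\kappa)$. The number of passes is $O(\log(1/\epsilon))$ on the whole closed Li--Ng region. When $\tau_m<1$, it grows essentially as the square root of $1/(1-\tau_m)$. We have not optimized the constants or tested the method numerically, and we do not know whether the factor $\log\log(8K)$ in Theorem \ref{thm:main} can be removed.

\end{document}
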